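# The Regret Frontier of Multi-Fidelity Bandits with Unknown Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-fidelity multi-armed bandit (MF-MAB), each of $K$ arms can be observed at $M$ fidelities, and the cheaper fidelities are less accurate. The standard model assumes stochastic rewards and a known vector $\zeta$ of error bounds. We remove both assumptions for the regret of Wang, Wu, Chen and Lui with budget $\Lambda$. Our main theorem identifies every function $\zeta\mapsto R(\zeta)$ that a policy can guarantee, up to universal constants and with no logarithmic loss. The lower bound is stochastic and the matching algorithm is adversarial. The theorem gives the minimax regret as a function of all costs and errors. It also gives the price of not knowing $\zeta$, which is a factor of order $(\Lambda/K)^{1/18}$ for fixed costs and $(\Lambda/K)^{1/8}$ for the worst costs. We then consider pulls that also reveal the lower fidelities of the same trial, as a learning curve does. There the minimax regret is a sum over all fidelities, and one algorithm attains it without knowing $\zeta$ once the budget passes an explicit threshold.

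## 1 Introduction

The MF-MAB model of Kandasamy et al. (2016) lets a learner choose how accurately to observe an arm. A pull at fidelity $m$ costs $\lambda^{(m)}$ and returns a value whose mean is within $\zeta^{(m)}$ of the arm's true mean. Wang et al. (2023) proposed a regret for this model in which the arm determines the reward and the fidelity determines only what is seen and what is paid. They bounded the worst-case regret between $\Omega(K^{1/3}\Lambda^{2/3})$ and $O(K^{1/3}\Lambda^{2/3}(\log\Lambda)^{1/3})$.

Those bounds do not involve $\zeta$, and the algorithm behind them learns only from the highest fidelity. They therefore leave open how much the cheap fidelities are worth. A second difficulty is that the error of a cheap fidelity is defined relative to the expensive one, so a learner rarely knows it in advance. Under this regret, checking a cheap fidelity uses budget that could have earned reward. In this paper we settle both questions for the worst-case regret, and we allow the rewards to change arbitrarily over time.

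### 1.1 Contributions

Measure costs in units of $\lambda^{(1)}$, assume $\lambda^{(2)}\ge2$ (see Remark 2.1), and define
$$
r_1=\sqrt{K\Lambda},\qquad r_m=\min\{\Lambda,\ (\lambda^{(m)}K\Lambda^2)^{1/3}\}\quad(m\ge2).
$$
Table 1 summarizes the resulting rates.

In Section 3 we study the usual feedback, in which a pull returns one value. We call it *point feedback*. For each plan $n$ of expensive pulls we define an explicit function $F_n(\zeta)$. Every policy has regret at least $F_n(\zeta)/52$ for one plan $n$ and all $\zeta$ (Theorem 3.1). Conversely, for every plan our algorithm has regret at most $400F_n(\zeta)$ for all $\zeta$ (Theorem 3.2). Adapting to an unknown bias usually costs a logarithmic factor. We avoid it with audits that sample faster and use smaller thresholds as evidence of bias accumulates.

In Section 4 we study *curve feedback*, in which a pull reveals the same trial at all fidelities up to the chosen one. We determine the minimax regret and the price of not knowing $\zeta$. The price is a universal constant when $\Lambda\ge K(\lambda^{(M)})^4$.

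**Table 1.** All entries are tight up to universal constants, for both stochastic and adversarial rewards.

| Feedback | Minimax regret for known $\zeta$ | Price of not knowing $\zeta$ |
|---|---|---|
| Point | $\min_m\{\Lambda\zeta^{(m)}+r_m\}$ | $\max_m\min\{(r_m/r_1)^{1/3},\ \Lambda/r_m\}$ |
| Curve | $r_1+\inf_{B>0}\big\{B+\Lambda\sum_{m\ge2}(\zeta^{(m-1)}-\zeta^{(m)})\min\{1,\sqrt{K\lambda^{(m)}/B}\}\big\}$ | $\max\big\{1,\ \max_m\min\{r_m/\sqrt{\Lambda r_1},\ \Lambda/r_m\}\big\}$ |

### 1.2 Related Works

The closest work is Wang et al. (2023), whose regret we use. Kandasamy et al. (2016) studied a cost-weighted regret, and Lu et al. (2026) extended that setting to proxies that improve with use. Poiani et al. (2022, 2024) studied best arm identification with known error bounds. Jamieson and Talwalkar (2016) and Fiegel et al. (2020) adapt to unknown errors in fixed-budget optimization, where unspent budget earns nothing. Paying for an exact observation, with no free proxy, was studied by Seldin et al. (2014) and Tucker et al. (2023), following label-efficient prediction (Cesa-Bianchi et al., 2005).

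Regret frontiers are known for favored arms (Lattimore, 2015), for linear model selection (Zhu and Nowak, 2022) and for causal bandits (Liu et al., 2024). Cheung and Lyu (2024) study the role of a bias bound when offline data are available. Comparing estimates of increasing reliability is Lepski's (1990) method, and its logarithmic cost is unavoidable for a fixed sample (Brown and Low, 1996). Our audits build on that method, on sequential testing (Wald, 1947), and on the test-and-switch design of Bubeck and Slivkins (2012). The base learner is Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021).

The estimator and sampling rates in Section 4 come from randomized multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Hu et al. (2021) used this method in stochastic optimization, and Creutzig et al. (2009) proved related lower bounds for quadrature. Clipping at a running maximum follows Cutkosky (2019).

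## 2 Model

There are $K\ge2$ arms and $M\ge2$ fidelities. The costs are known and satisfy $\lambda^{(1)}=1$ and $2\le\lambda^{(2)}\le\dots\le\lambda^{(M)}$. The budget $\Lambda\ge K$ is a known integer.

An *instance* is a sequence of independent random tables $X_t=(X_{t,k}^{(m)})\in[0,1]^{K\times M}$, $t=1,\dots,\Lambda$, with means $\mu_{t,k}^{(m)}$. Their laws are arbitrary, so any sequence fixed in advance by an adversary is allowed. The instance is *stochastic* if the laws do not depend on $t$. Ties between arms are allowed.

In round $t$ a possibly randomized policy $\pi$ pulls an arm $I_t$ at a fidelity $m_t$. Play lasts $N=\max\{n:\sum_{t\le n}\lambda^{(m_t)}\le\Lambda\}$ rounds, and the regret is
$$
\max_k\sum_{t=1}^{\Lambda}\mu_{t,k}^{(M)}-\mathbb E\sum_{t=1}^{N}\mu_{t,I_t}^{(M)}.
$$
On stochastic instances this is the regret of Wang et al. (2023). It never exceeds $\Lambda$.

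An *error profile* is a vector $\zeta$ with $1\ge\zeta^{(1)}\ge\dots\ge\zeta^{(M)}=0$. We consider two models.

- **Point feedback.** The policy sees $X_{t,I_t}^{(m_t)}$. An instance obeys $\zeta$ if $|\mu_{t,k}^{(m)}-\mu_{t,k}^{(M)}|\le\zeta^{(m)}$ for all $t,k,m$.
- **Curve feedback.** The policy sees $X_{t,I_t}^{(1)},\dots,X_{t,I_t}^{(m_t)}$. An instance obeys $\zeta$ if $|X_{t,k}^{(m)}-X_{t,k}^{(M)}|\le\zeta^{(m)}$ almost surely for all $t,k,m$.

In each model, let $R_\pi(\zeta)$ be the supremum of the regret of $\pi$ over instances that obey $\zeta$. The *minimax regret* and the *price of not knowing $\zeta$* are
$$
R^*(\zeta)=\inf_\pi R_\pi(\zeta),\qquad P^*=\inf_\pi\sup_\zeta\frac{R_\pi(\zeta)}{R^*(\zeta)}.
$$
We write $\mathbf 0$ for the zero profile, and $\mathbf 1_{<m}$ for the profile that equals $1$ below fidelity $m$ and $0$ from $m$ on. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

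**Remark 2.1 (On the assumptions).** The condition $\lambda^{(2)}\ge2$ is used only in Lemma A.2(a). For $1<\lambda^{(2)}<2$ the upper bounds are unchanged, and the constants in the lower bounds depend only on $\lambda^{(2)}$. If the actual errors are not monotone in $m$, the upper bounds apply with $\zeta^{(m)}$ equal to the largest error at fidelity $m$ or above.

## 3 Regret Minimization with Point Feedback

We give the lower bound in Section 3.1, the algorithm in Section 3.2, and the matching upper bound with its consequences in Section 3.3. The proofs are in Appendix B.

### 3.1 Regret Lower Bound

A *plan* is a real vector $n$ with $\Lambda=n_1\ge n_2\ge\dots\ge n_M\ge n_{M+1}=0$. The entry $n_m$ represents a number of pulls at fidelity $m$ or higher. Define
$$
C(n)=\sum_{m\ge2}\lambda^{(m)}(n_m-n_{m+1}),\qquad \varepsilon_m=\min\{1,\sqrt{K/n_m}\},
$$
$$
F_n(\zeta)=C(n)+\Lambda\min_m\big(\zeta^{(m)}+\varepsilon_m\big).
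$$
The first term of $F_n$ is the cost of the plan. The second is the best combination of bias and sampling error that the plan provides.

**Theorem 3.1 (Lower bound on the frontier).** For every policy $\pi$ there is a plan $n$ such that
$$
R_\pi(\zeta)\ge F_n(\zeta)/52\qquad\text{for all }\zeta.
$$
This holds even on stochastic instances whose error bounds hold almost surely.

### 3.2 Algorithm Design

Fix a plan $n$. If $\varepsilon_1>1/4$, then $F_n\ge\Lambda/4$ and any policy suffices. Assume therefore that $\varepsilon_1\le1/4$.

**Levels.** For each $m\ge2$, round $\varepsilon_m$ up to the nearest number $2^i\varepsilon_1$ with integer $i\ge1$. For each rounded value that is at most $1/4$, keep the highest fidelity having that value. Call the kept fidelities levels $1,\dots,L$, in increasing order, and call their rounded values $e_1,\dots,e_L$. Level $0$ is fidelity $1$, with $e_0=\varepsilon_1$. Thus $e_{j+1}\ge2e_j$ and $\sum_je_j\le1/2$. Write $\lambda_j$ and $\zeta_j$ for the cost and error bound of level $j$.

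**Base learner.** Given loss estimates $z_s\in[0,\infty)^K$ and a learning rate $\eta_t$, the learner uses the distribution
$$
p_t=\arg\min_{p}\Big\{\Big\langle p,\sum_{s<t}z_s\Big\rangle-\frac2{\eta_t}\sum_i\sqrt{p_i}\Big\},\tag{1}
$$
where $p$ ranges over the probability simplex.

**Audits.** The algorithm trusts one level $\ell$ and trains the learner on it. For each $j>\ell$ and each arm $k$, an audit checks whether arm $k$'s advantage over the learner is larger at level $j$ than at level $j-1$.

Each time an audit crosses its threshold, its sampling rate is multiplied by four and its threshold is halved. The thresholds are summable, which limits the bias that can pass unnoticed. When the bias is small, each crossing has probability at most $1/9$, so the expected sampling rate at most doubles. The algorithm moves to level $j$ when auditing that level costs more than $e_j$ per round.

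**Algorithm 1: Escalating audits**

Initialize $\ell=0$ and $s_{j,k}=W_{j,k}=0$. Start the learner with rate $\sqrt K/(\Lambda e_0)$. In each round:

1. Set $q_{j,k}=4^{s_{j,k}}/(\Lambda e_j^2)$. If $\lambda_j\sum_kq_{j,k}>e_j$ for some $j>\ell$, raise $\ell$ to the largest such $j$ and start a fresh learner with rate $\sqrt K/(\Lambda e_\ell)$.
2. Draw $J_t\sim p_t$. Independently choose one of the following actions. Here $X$ denotes the observed value, and all estimates not set below are zero.
   - **Audit $(j,k)$**, with probability $q_{j,k}$ for each $j>\ell$ and each $k$. Pull one of the arm–level pairs $(k,j)$, $(k,j-1)$, $(J_t,j)$, $(J_t,j-1)$ uniformly at random. With respective signs $\sigma=+1,-1,-1,+1$, set $\hat y_{t,j,k}=4\sigma(X-\frac12)/q_{j,k}$.
   - **Learn**, with probability $w_\ell=K/(2\Lambda e_\ell^2)$. Pull $J_t$ at level $\ell$ and set $z_{t,J_t}=(1-X)/(w_\ell p_{t,J_t})$.
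   - **Otherwise**, pull $J_t$ at fidelity $1$.
3. For every $j>\ell$ and every $k$, add $\hat y_{t,j,k}-e_j$ to $W_{j,k}$. If $W_{j,k}\ge6\Lambda e_j2^{-s_{j,k}}$, increase $s_{j,k}$ by one and reset $W_{j,k}$ to zero.

After line 1 the audit probabilities sum to at most $\sum_je_j\le1/2$. Also $w_\ell\le1/2$, so line 2 is well defined.

### 3.3 Regret Upper Bound Analysis

**Theorem 3.2 (Upper bound on the frontier).** For every plan $n$, Algorithm 1 satisfies
$$
R_\pi(\zeta)\le400F_n(\zeta)\qquad\text{for all }\zeta.
$$

Theorems 3.1 and 3.2 give the main result: **up to universal constants, a function $f(\zeta)$ is an achievable regret guarantee if and only if it dominates $F_n$ for some plan $n$.** Optimizing over plans gives the first row of Table 1.

**Corollary 3.3 (Minimax regret and price).** Under point feedback,
$$
R^*(\zeta)\asymp\min_m\{\Lambda\zeta^{(m)}+r_m\},\qquad
P^*\asymp P_{\rm point}:=\max_m\min\Big\{\Big(\frac{r_m}{r_1}\Big)^{1/3},\frac\Lambda{r_m}\Big\}.
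$$
Moreover, for every policy and every $m\ge2$,
$$
R_\pi(\mathbf 1_{<m})\gtrsim\min\Big\{\Lambda,\ r_m^{3/2}\big/\sqrt{R_\pi(\mathbf 0)}\Big\}.\tag{2}
$$

**Remark 3.4 (Comparison to Wang et al.).** The term $m=M$ removes the factor $(\log\Lambda)^{1/3}$ from their upper bound and extends it to adversarial rewards. Now fix the costs and let $\Lambda/K$ grow. By (2), a policy with worst-case regret $O(K^{1/3}\Lambda^{2/3})$ has regret of that order even on some instance where every fidelity is exact. At the other end of the frontier, a policy with $R_\pi(\mathbf 0)=O(\sqrt{K\Lambda})$ can guarantee order $K^{1/4}\Lambda^{3/4}$ in the worst case, and no better.

**Remark 3.5 (Size of the price).** If $\Lambda/K\ge(\lambda^{(M)})^{8/5}$, then $P_{\rm point}=(\lambda^{(M)})^{1/9}(\Lambda/K)^{1/18}$. For all costs $P_{\rm point}\le(\Lambda/K)^{1/8}$, with equality when some $\lambda^{(m)}$ equals $(\Lambda/K)^{5/8}$.

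Algorithm 1 can exceed its plan on some runs. The next result shows that a hard cap on expensive pulls would bring back a logarithmic loss.

**Proposition 3.6 (Cost of a hard cap).** Let $K=M=\lambda^{(2)}=2$, $a\in[1/2,2/3)$ and $A\ge1$. Suppose that $\pi$ never makes more than $A\Lambda^a$ pulls at fidelity $2$, and that $R_\pi(\mathbf 0)\le A\Lambda^a$. Then for large $\Lambda$ and some $c=c(a,A)>0$,
$$
R_\pi(\mathbf 1_{<2})\ge c\,\Lambda^{1-a/2}\sqrt{\log\Lambda}.
$$

In comparison, Algorithm 1 with $n_2=\Lambda^a$ has $R_\pi(\mathbf 0)\lesssim\Lambda^a$ and $R_\pi(\mathbf 1_{<2})\lesssim\Lambda^{1-a/2}$.

### 3.4 Application

Consider the advertising example of Wang et al. (2023). The arms are advertisements. The lowest fidelity may be a click count, and the higher fidelities may be surveys of increasing quality. An advertiser who does not know how well clicks predict returns need only choose a survey plan. Algorithm 1 then uses the best fidelity available under that plan, even if demand drifts. By Theorem 3.1, this family of policies contains every achievable guarantee up to a constant.

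## 4 Regret Minimization with Curve Feedback

Curve feedback reveals the difference between two fidelities on one trial. A small difference has a small variance, so few expensive pulls are needed to correct it. The proofs for this section are in Appendix C.

### 4.1 Regret Lower Bound

Define
$$
D(B)=\sum_{m\ge2}\big(\zeta^{(m-1)}-\zeta^{(m)}\big)\min\Big\{1,\sqrt{K\lambda^{(m)}/B}\Big\},\qquad
H(\zeta)=r_1+\inf_{B>0}\{B+\Lambda D(B)\},
$$
$$
P_{\rm curve}=\max\Big\{1,\ \max_m\min\Big\{\frac{r_m}{\sqrt{\Lambda r_1}},\frac\Lambda{r_m}\Big\}\Big\}.
$$

**Theorem 4.1 (Lower bounds).** Even on stochastic instances, every policy satisfies $R_\pi(\zeta)\gtrsim H(\zeta)$ for all $\zeta$, and
$$
R_\pi(\mathbf 1_{<m})\gtrsim\min\Big\{\Lambda,\ \frac{r_m^3}{\Lambda R_\pi(\mathbf 0)}\Big\}\qquad(m\ge2).\tag{3}
$$

### 4.2 Algorithm Design

**Levels.** In this section we group fidelities by cost. Round each $\lambda^{(m)}$, $m\ge2$, up to a power of $4$, and let $4\le c_1<\dots<c_L$ be the values obtained. Level $j$ is the highest fidelity whose rounded cost is $c_j$, and level $0$ is fidelity $1$. Write $\zeta_j$ for the error bound of level $j$, and put $v_j=(c_jK\Lambda^2)^{1/3}$. Set $c_0=v_0=0$. Let $Y_{t,k,j}$ be the reading of arm $k$ at level $j$ minus its reading at level $j-1$. Then $|Y_{t,k,j}|\le2\zeta_{j-1}$.

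**Two modes.** The algorithm uses levels $0,\dots,h$ and clips the $j$th increment to $[-a_j,a_j]$.

- The *informed* mode knows $\zeta$. It chooses $B$ with $B+\Lambda D(B)\le H(\zeta)$, takes the largest $h$ with $Kc_h\le B$, fixes $a_j=2\zeta_{j-1}$, and makes no audits.
- The *blind* mode does not know $\zeta$. It sets $\rho=P_{\rm curve}$, takes the largest $h$ with $\rho v_h<\Lambda$, and starts from $a_j=0$.

**Algorithm 2: Multilevel learning**

In each round:

1. Set $S=\sum_{j=1}^ha_j\sqrt{c_j}$ and $U=\min\{\Lambda,(K\Lambda^2S^2)^{1/3}\}$. For $1\le j\le h$, set $q_j=Ua_j/(\Lambda S\sqrt{c_j})$, with $q_j=0$ if $a_j=0$. Compute $p_t$ from (1) with $\eta_t=\sqrt K/(r_1+U)$.
2. Draw $J_t\sim p_t$. Independently choose one of the following actions. All estimates not set below are zero.
   - **Audit $(j,k)$**, in blind mode only, with probability $1/(8\rho v_j)$ for each $1\le j\le h$ and each $k$. Pull $k$ at level $j$ and replace $a_j$ by $\max\{a_j,|Y_{t,k,j}|\}$.
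   - **Learn increment $j$**, with probability $q_j$. Pull $J_t$ at level $j$ and set $z_{t,J_t}=(a_j-\operatorname{clip}_{a_j}(Y_{t,J_t,j}))/(q_jp_{t,J_t})$.
   - **Learn the base value**, with the remaining probability $q_0$. Pull $J_t$ at fidelity $1$ and set $z_{t,J_t}=(1-X_{t,J_t}^{(1)})/(q_0p_{t,J_t})$.

We have $\sum_{j\ge1}c_jq_j=U/\Lambda\le1$, so $\sum_{j\ge1}q_j\le1/4$. The audit probabilities sum to at most $\frac18\sum_{j\ge1}c_j^{-1/3}\le1/4$. Hence $q_0\ge1/2$.

### 4.3 Regret Upper Bound Analysis

**Theorem 4.2 (Minimax regret and price).** Algorithm 2 has $R_\pi(\zeta)\lesssim H(\zeta)$ in informed mode. In blind mode it has $R_\pi(\zeta)\lesssim P_{\rm curve}H(\zeta)$ for all $\zeta$. Consequently, under curve feedback,
$$
R^*(\zeta)\asymp H(\zeta),\qquad P^*\asymp P_{\rm curve}.
$$

**Remark 4.3 (Point vs. curve feedback).** If $\Lambda\ge K(\lambda^{(M)})^4$, then $P_{\rm curve}=1$. One policy is then minimax optimal, up to a universal constant, for every error profile. Under point feedback the price grows polynomially with $\Lambda/K$. Since Theorem 3.1 also holds with almost sure error bounds, the difference comes from seeing several fidelities of the same trial.

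### 4.4 Application

Curve feedback arises when fidelity is the length of a training run or of a follow-up period. Suppose that $\lambda^{(m)}=2^{m-1}$, that $\zeta^{(m)}=(\lambda^{(m)})^{-1/\gamma}$ for $m<M$, and that $\lambda^{(M)}\ge\Lambda\ge2K$. Exploring only at fidelity $M$ then gives linear regret. With constants depending on $\gamma>0$, the minimax regret is of order $\Lambda(K/\Lambda)^{1/(3+\gamma)}$ under point feedback. Under curve feedback it is of order
$$
\begin{cases}
K^{1/3}\Lambda^{2/3},&\gamma<2,\\
K^{1/3}\Lambda^{2/3}\log^{2/3}(\Lambda/K),&\gamma=2,\\
\Lambda(K/\Lambda)^{1/(1+\gamma)},&\gamma>2.
\end{cases}
$$
Using the intermediate readings thus improves the exponent for every $\gamma$.

## 5 Future Directions

Our lower bounds weaken as $\lambda^{(2)}/\lambda^{(1)}$ tends to one. In that limit the main cost of an audit is pulling a poor arm, and we do not know whether the stochastic and adversarial frontiers still agree up to universal constants.

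For curve feedback we have determined the minimax regret and the price of not knowing $\zeta$, but not the whole frontier. It would also be useful to combine either algorithm with problem-dependent logarithmic guarantees.

# Supplementary Materials

## A Auxiliary Lemmas

In the upper bounds we imagine that the algorithm runs for all $\Lambda$ rounds, and we charge it for its expensive pulls.

**Lemma A.1.** The regret is at most
$$
\max_k\mathbb E\sum_{t\le\Lambda}\big(\mu_{t,k}^{(M)}-\mu_{t,I_t}^{(M)}\big)+\mathbb E\sum_{t\le\Lambda}\lambda^{(m_t)}\mathbb 1\{m_t\ge2\}.
$$

*Proof.* The imagined rounds earn at most $\Lambda-N$. If $N<\Lambda$, the first $N+1$ pulls cost more than $\Lambda$. At most $N$ of them are then at fidelity $1$, so the others cost more than $\Lambda-N$. ∎

The lower bounds use the averaging argument of Auer et al. (2002).

**Lemma A.2.** Let $\nu_0$ be a stochastic instance whose true means all equal $1/2$. For each $k$, let $\nu_k$ be a stochastic instance that differs from $\nu_0$ only in arm $k$, whose true mean is $1/2+\Delta$ with $\Delta\ge0$.

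(a) The regret under $\nu_0$ is at least $\frac14\mathbb E_0\sum_{t\le N}\lambda^{(m_t)}\mathbb 1\{m_t\ge2\}$.

(b) Suppose that the observation from one pull of arm $k$ at fidelity $m$ has $\mathrm{KL}(\nu_0\Vert\nu_k)\le\kappa_m$, and that $\mathbb E_0\sum_{t\le N}\kappa_{m_t}\le K/8$. Then the regret under some $\nu_k$ is at least $\Lambda\Delta/4$.

*Proof.* (a) The regret equals $\frac12\mathbb E_0[\Lambda-N]\ge\frac12\mathbb E_0\sum_{t\le N}(\lambda^{(m_t)}-1)$. For $m\ge2$ we have $\lambda^{(m)}-1\ge\lambda^{(m)}/2$.

(b) Let $N_k$ count the pulls of arm $k$. The regret under $\nu_k$ is at least $\Delta(\Lambda-\mathbb E_kN_k)$. By the chain rule, the laws of the history satisfy $\sum_k\mathrm{KL}(\mathbb P_0\Vert\mathbb P_k)\le K/8$. Pinsker's and Jensen's inequalities give
$$
\frac1K\sum_k\mathbb E_kN_k\le\frac\Lambda K+\Lambda\sqrt{1/16}\le\frac{3\Lambda}4.\qquad∎
$$

The last lemma is the standard Tsallis-INF inequality.

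**Lemma A.3.** If $z_t\ge0$ and the rates $\eta_t>0$ are nonincreasing, then for all $k$ and $T$ the distributions (1) satisfy
$$
\sum_{t\le T}\big(\langle p_t,z_t\rangle-z_{t,k}\big)\le\frac{2\sqrt K}{\eta_T}+\sum_{t\le T}\eta_t\sum_ip_{t,i}^{3/2}z_{t,i}^2.
$$

*Proof.* Let $\psi(p)=2\sqrt K-2\sum_i\sqrt{p_i}\in[0,2\sqrt K]$ and $\Phi_t(p)=\langle p,\sum_{s<t}z_s\rangle+\psi(p)/\eta_t$, taking $\eta_{T+1}=\eta_T$. Since $p_t$ minimizes $\Phi_t$, telescoping bounds the left side by
$$
\frac{2\sqrt K}{\eta_T}+\sum_{t\le T}\big[\Phi_t(p_t)+\langle p_t,z_t\rangle-\Phi_{t+1}(p_{t+1})\big].
$$
By the optimality of $p_t$ and the monotonicity of $\eta_t$, each bracket is at most $\langle p_t-p_{t+1},z_t\rangle-D_\psi(p_{t+1},p_t)/\eta_t$, where $D_\psi$ is the Bregman divergence. With $x_i=\sqrt{p_{t,i}}-\sqrt{p_{t+1,i}}$, this is at most
$$
\sum_i\Big(2\sqrt{p_{t,i}}\,z_{t,i}x_i-\frac{x_i^2}{\eta_t\sqrt{p_{t,i}}}\Big)\le\eta_t\sum_ip_{t,i}^{3/2}z_{t,i}^2.\qquad∎
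$$

## B Proofs for Point Feedback

### B.1 Proof of Theorem 3.1

**Step 1. Extract a plan from the policy.** Under $\nu_0$, all readings of arm $k$ in round $t$ equal $V_{t,k}$, where the $V_{t,k}$ are independent and uniform on $[0,1]$. This instance obeys every profile. For $m\ge2$, let $n_m=\mathbb E_0|\{t\le N:m_t\ge m\}|$. This plan does not depend on $\zeta$, and Lemma A.2(a) gives $R_\pi(\zeta)\ge C(n)/4$.

**Step 2. Construct the alternatives.** For $\beta\in[0,1/2]$, let $f_\beta(u)=u+\beta u(1-u)$, an increasing bijection of $[0,1]$. If $V$ is uniform, then $\mathbb Ef_\beta(V)=1/2+\beta/6$ and
$$
\mathrm{KL}\big(V\,\Vert\,f_\beta(V)\big)=\int_0^1f_\beta'\log f_\beta'\le\int_0^1f_\beta'(f_\beta'-1)=\beta^2/3.
$$
Fix $\zeta$. Put $G=\min_m(\zeta^{(m)}+\varepsilon_m)\in(0,1]$, $d=G/8$ and $\beta_m=4(d-\zeta^{(m)})_+$. Under $\nu_k$, let $X_{t,k}^{(m)}=f_{\beta_m}(V_{t,k})$. Since $|f_{\beta_m}-f_{\beta_M}|\le|\beta_m-\beta_M|/4\le\zeta^{(m)}$, this instance obeys $\zeta$ almost surely. Its gap is $\Delta=\beta_M/6=G/12$.

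**Step 3. Bound the information.** Let $m_0$ be the first fidelity with $\zeta^{(m_0)}<d$. Then $\beta_m=0$ for $m<m_0$. Also $\varepsilon_{m_0}\ge G-d=7d$, so $n_{m_0}d^2\le K/49$. With $\kappa_m=\beta_m^2/3$,
$$
\mathbb E_0\sum_{t\le N}\kappa_{m_t}\le\frac{16}3d^2n_{m_0}\le\frac K8.
$$
Lemma A.2(b) gives $R_\pi(\zeta)\ge\Lambda G/48$. Hence $F_n(\zeta)=C(n)+\Lambda G\le52R_\pi(\zeta)$. ∎

### B.2 Proof of Theorem 3.2

**Notation.** Let $\ell_t$ be the trusted level after line 1 of round $t$. It is determined by the past, as are $p_t$ and the audit probabilities. Let $\mu_t^{[j]}$ be the vector of means at level $j$, and define
$$
g_{t,k}^{[j]}=\mu_{t,k}^{[j]}-\langle p_t,\mu_t^{[j]}\rangle,\qquad y_{t,j,k}=g_{t,k}^{[j]}-g_{t,k}^{[j-1]},\qquad b_j=\lambda_jK/e_j^2.
$$
Then $|y_{t,j,k}|\le4\zeta_{j-1}$. When $\ell_t<j$, conditionally on the past, $\hat y_{t,j,k}$ has mean $y_{t,j,k}$, absolute value at most $2/q_{j,k}$, and second moment at most $4/q_{j,k}$.

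Let $j^*$ be the first level with $4\zeta_{j^*}\le e_{j^*+1}$, where $e_{L+1}=\infty$. *Stage $s$* of audit $(j,k)$ consists of the rounds with $\ell_t<j$ that begin with $s_{j,k}=s$.

**Step 1. Compare the levels with the plan.** Let $G=\min_m(\zeta^{(m)}+\varepsilon_m)$. If $G>1/8$, the theorem is trivial. Otherwise the minimizing fidelity has rounded value at most $1/4$. Some level is therefore at least as high as that fidelity and has the same rounded value. This gives $\min_j(\zeta_j+e_j)\le2G$.

For $j<j^*$ we have $\zeta_j\ge\zeta_{j^*-1}\ge\max\{\zeta_{j^*},e_{j^*}/4\}$. For $j>j^*$ we have $e_j\ge\max\{4\zeta_{j^*},e_{j^*}\}$. Thus
$$
\zeta_{j^*}+e_{j^*}\le5\min_j(\zeta_j+e_j)\le10G.\tag{4}
$$

Next, with $m(x)=\max\{m:n_m\ge x\}$,
$$
C(n)=\int_0^{n_2}\lambda^{(m(x))}\,dx.\tag{5}
$$
Put $x_j=K/e_j^2$ for $1\le j\le L+1$. For $j\le L$, the number $x_j$ is at most the plan's entry for level $j$. The integrand is therefore at least $\lambda_j$ on $(x_{j+1},x_j]$, an interval of length at least $3x_j/4$. Hence
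$$
\sum_{j\ge1}b_j\le\tfrac43C(n).\tag{6}
$$

**Step 2. Bound the bias that passes an audit.** The sum of $\hat y_{t,j,k}-e_j$ over stage $s$ is at most the threshold plus one increment, namely $6\Lambda e_j2^{-s}+2\Lambda e_j^24^{-s}$. This also holds for an unfinished stage. Summing over $s$ and using $e_j\le1/4$ gives, on every run,
$$
\sum_{t:\ell_t<j}\hat y_{t,j,k}\le\Lambda e_j+12\Lambda e_j+\tfrac83\Lambda e_j^2\le14\Lambda e_j.
$$
Taking expectations,
$$
\mathbb E\sum_{t:\ell_t<j}y_{t,j,k}\le14\Lambda e_j.\tag{7}
$$

**Step 3. Show that audits above $j^*$ rarely escalate.** Let $j>j^*$. Then $y_{t,j,k}\le4\zeta_{j^*}\le e_j$ in every round. Within a stage, $W_{j,k}$ is therefore at most the martingale with increments $\hat y_{t,j,k}-y_{t,j,k}$. In stage $s$ this martingale has total conditional variance at most $4\Lambda^2e_j^24^{-s}$. Given the history at the start of the stage, Kolmogorov's maximal inequality bounds the probability of a crossing by
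$$
\frac{4\Lambda^2e_j^24^{-s}}{(6\Lambda e_j2^{-s})^2}=\frac19.
$$
The final counter thus satisfies $\mathbb E4^{s_{j,k}}\le\sum_{s\ge0}(4/9)^s\le2$.

Let $Q_j$ be the value of $\lambda_j\sum_kq_{j,k}$ computed from the final counters. It bounds all earlier values. Let $E_j$ be the event that level $j$ is ever trusted. This event requires $Q_j>e_j$, so Markov's inequality gives
$$
\mathbb EQ_j\le\frac{2b_j}\Lambda,\qquad\mathbb P(E_j)\le\frac{2b_j}{\Lambda e_j}\qquad(j>j^*).\tag{8}
$$

**Step 4. Bound the regret of each learner.** The rounds with $\ell_t=j$ form an interval. In each of them, $\langle p_t,z_t\rangle-z_{t,k}$ has conditional mean $g_{t,k}^{[j]}$, and $\sum_ip_{t,i}^{3/2}z_{t,i}^2$ has conditional mean at most $\sqrt K/w_j$. Apply Lemma A.3 to this interval with $\eta=\sqrt K/(\Lambda e_j)$. Its expected length is at most $\Lambda\mathbb P(E_j)$, so
$$
\mathbb E\sum_{t:\ell_t=j}g_{t,k}^{[j]}\le\Big(\frac{2\sqrt K}\eta+\frac{\eta\Lambda\sqrt K}{w_j}\Big)\mathbb P(E_j)=4\Lambda e_j\mathbb P(E_j).\tag{9}
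$$
By (8), this is at most $8b_j$ when $j>j^*$.

**Step 5. Sum the terms.** Level $\max\{\ell_t,j^*\}$ has error at most $\zeta_{j^*}$. Telescoping from that level down to $\ell_t$ gives
$$
\mu_{t,k}^{(M)}-\langle p_t,\mu_t^{(M)}\rangle\le2\zeta_{j^*}+g_{t,k}^{[\ell_t]}+\sum_{j:\ \ell_t<j\le j^*}y_{t,j,k}.
$$
By (7) and (9), the expected sum over $t$ is at most
$$
2\Lambda\zeta_{j^*}+18\Lambda\sum_{j\le j^*}e_j+8\sum_{j>j^*}b_j.
$$

It remains to add the charges in Lemma A.1. An audit at level $j$ adds at most $1+\lambda_j\le2\lambda_j$, where the $1$ covers the case $I_t\ne J_t$. In expectation, the audits at level $j$ add at most $2\Lambda e_j$ by line 1 of the algorithm. For $j>j^*$ they add at most $4b_j$ by (8). Learning pulls at level $j\ge1$ add at most $\Lambda w_j\lambda_j=b_j/2$.

Using $\sum_{j\le j^*}e_j\le2e_{j^*}$, then (4) and (6), we obtain
$$
R_\pi(\zeta)\le2\Lambda\zeta_{j^*}+40\Lambda e_{j^*}+\tfrac{25}2\sum_{j\ge1}b_j\le400\Lambda G+17C(n).\qquad∎
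$$

### B.3 Proof of Corollary 3.3

**Step 1. Minimax regret.** Theorems 3.1 and 3.2 give
$$
R^*(\zeta)\asymp\min_m\Big\{\Lambda\zeta^{(m)}+\inf_n\big(C(n)+\Lambda\varepsilon_m\big)\Big\}.
$$
For $m=1$ the infimum equals $r_1$. For $m\ge2$ we have $C(n)\ge\lambda^{(m)}n_m$, with equality if $n_2=\dots=n_m$ and $n_{m+1}=0$. If $\lambda^{(m)}n_m\le r_m$, then $\Lambda\varepsilon_m\ge r_m$, so the infimum is at least $r_m$. Taking $n_m=r_m/\lambda^{(m)}$ shows that it is at most $2r_m$.

**Step 2. Lower bound on the price.** The plan from Theorem 3.1 satisfies $\lambda^{(m)}n_m\lesssim R_\pi(\mathbf 0)$ and $R_\pi(\mathbf 1_{<m})\gtrsim\Lambda\varepsilon_m$. Since $r_m^3\le\lambda^{(m)}K\Lambda^2$, this proves (2).

Suppose that $R_\pi\le\rho R^*$ on all profiles. Then $\rho\ge1$, $R_\pi(\mathbf 0)\lesssim\rho r_1$ and $R_\pi(\mathbf 1_{<m})\lesssim\rho r_m$. Substituting in (2) gives $\rho\gtrsim\min\{\Lambda/r_m,(r_m/r_1)^{1/3}\}$.

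**Step 3. Upper bound on the price.** Let $P=P_{\rm point}\ge1$. For $m\ge2$, set $n_m=K\Lambda^2/(Pr_m)^2$ if $Pr_m<\Lambda$, and $n_m=0$ otherwise. Since $r_m$ is nondecreasing, this is a plan. It satisfies $\Lambda\varepsilon_m\le Pr_m$ for all $m$.

If $n_2=0$, then $C(n)=0$. Otherwise let $\bar m$ be the last index with $n_{\bar m}>0$. As $\Lambda/r_{\bar m}>P$, the definition of $P$ forces $r_{\bar m}\le P^3r_1$. For $2\le m\le\bar m$, the entry $n_m$ is proportional to $(\lambda^{(m)})^{-2/3}$. The integrand in (5) is therefore at most $\lambda^{(\bar m)}\min\{1,(n_{\bar m}/x)^{3/2}\}$, and
$$
C(n)\le3\lambda^{(\bar m)}n_{\bar m}=3r_{\bar m}/P^2\le3Pr_1.
$$
Thus $F_n(\zeta)\le4P\min_m\{\Lambda\zeta^{(m)}+r_m\}$, and Theorem 3.2 completes the proof. ∎

### B.4 Proof of Proposition 3.6

Let $\alpha=(1-3a/2)/36$ and $d^2=\alpha\log\Lambda/(A\Lambda^a)$. Take $\Lambda$ large enough that $d\le1/4$. All readings are Bernoulli, and arm 2 has mean $1/2$ at both fidelities. Under $\nu$, arm 1 has mean $1/2+d$ at both fidelities. Under $\nu'$, its mean at fidelity 2 is changed to $1/2-d$. The cap gives $\mathrm{KL}(\mathbb P'\Vert\mathbb P)\le9d^2A\Lambda^a=9\alpha\log\Lambda$.

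Let $E$ be the event that arm 1 is pulled at most $\Lambda/2$ times, and suppose that $\mathbb P'(E)\ge1/2$. The data processing inequality gives $\mathrm{KL}(\mathbb P'\Vert\mathbb P)\ge\frac12\log(1/\mathbb P(E))-\log2$, so $\mathbb P(E)\ge\Lambda^{-18\alpha}/4$. Then $R_\pi(\mathbf 0)\ge d\Lambda^{1-18\alpha}/8$. This grows faster than $\Lambda^{1/2+a/4}$ and exceeds $A\Lambda^a$ for large $\Lambda$, a contradiction. Hence $\mathbb P'(E)<1/2$, and the regret under $\nu'$ is at least $d\Lambda/4$. ∎

## C Proofs for Curve Feedback

We use the levels of Section 4.2. Put
$$
\delta_j=\zeta_{j-1}-\zeta_j,\qquad\varphi_j(B)=\min\{1,\sqrt{Kc_j/B}\},\qquad\tilde D(B)=\sum_{j=1}^L\delta_j\varphi_j(B).
$$
Rounding changes each cost by a factor of at most four, so $D\le\tilde D\le2D$. Also $\zeta_j=\sum_{i>j}\delta_i$ and $\sum_j\delta_j\le1$.

### C.1 Proof of Theorem 4.1

**Step 1. Construct the instances.** For each round and arm, draw independent signs $\sigma_0,\dots,\sigma_L\in\{-1,1\}$. Every fidelity with rounded cost $c_j$ has the reading
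$$
\frac12+\frac14\Big(\sigma_0+\sum_{i=1}^j\delta_i\sigma_i\Big),
$$
and fidelity $1$ has this reading with $j=0$. These readings lie in $[0,1]$ and obey $\zeta$.

Under $\nu_0$ all signs are fair. Under $\nu_k$, the signs of arm $k$ have means $\theta_i\in[0,1/2]$. The gap is $\Delta=\frac14(\theta_0+\sum_{i\ge1}\delta_i\theta_i)$. A pull in group $j$ reveals a function of $\sigma_0,\dots,\sigma_j$, so its divergence is at most
$$
-\frac12\sum_{i\le j}\log(1-\theta_i^2)\le\sum_{i\le j}\theta_i^2.
$$

**Step 2. Perturb the base value.** Take $\theta_0=\sqrt{K/(8\Lambda)}$ and all other $\theta_i=0$. Lemma A.2(b) gives $R_\pi(\zeta)\ge\Lambda\theta_0/16\ge r_1/46$.

**Step 3. Perturb all increments together.** Let $B=R_\pi(\zeta)>0$. Take $\theta_0=0$ and $\theta_i=\varphi_i(B)/16$ for $i\ge1$. A pull at fidelity $1$ has divergence zero. A pull at a fidelity $m\ge2$ with rounded cost $c_j$ has divergence at most
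$$
\frac K{256B}\sum_{i\le j}c_i\le\frac{K\lambda^{(m)}}{48B}.
$$
By Lemma A.2(a), the expected total under $\nu_0$ is at most $K/12$. Lemma A.2(b) now gives $B\ge\Lambda\tilde D(B)/256$. Together with Step 2, this yields $H(\zeta)\le303R_\pi(\zeta)$.

**Step 4. Prove (3).** Now let all readings under $\nu_0$ equal $1/2$. Let $n_m$ be the expected number of pulls at fidelity $m$ or higher. Lemma A.2(a) gives $\lambda^{(m)}n_m\le4R_\pi(\mathbf 0)$.

Under $\nu_k$, in each round with probability $\theta=\min\{1/2,K/(16n_m)\}$, all readings of arm $k$ at fidelities $m$ and higher equal $1$. This instance obeys $\mathbf 1_{<m}$ and has gap $\theta/2$. A pull below $m$ has divergence zero, and any other pull of arm $k$ has divergence $-\log(1-\theta)\le2\theta$. Lemma A.2(b) gives
$$
R_\pi(\mathbf 1_{<m})\ge\frac{\Lambda\theta}8\gtrsim\min\Big\{\Lambda,\frac{\Lambda K\lambda^{(m)}}{R_\pi(\mathbf 0)}\Big\},
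$$
which implies (3). ∎

### C.2 Proof of Theorem 4.2

In both modes, $a_j$ is nondecreasing in time and at most $2\zeta_{j-1}$. Hence $\eta_t$ is nonincreasing, and $U\le\bar U$, where
$$
\bar S=2\sum_{j=1}^h\zeta_{j-1}\sqrt{c_j},\qquad\bar U=(K\Lambda^2\bar S^2)^{1/3}.
$$
We first prove
$$
R_\pi(\zeta)\le7(r_1+\bar U)+2\Lambda\zeta_h+\Big[16\rho\sum_{j=1}^h\zeta_{j-1}v_j+\frac{v_h^2}{\rho\Lambda}\Big],\tag{10}
$$
where the bracket is present only in blind mode. We may assume $\bar U\le\Lambda$, since otherwise (10) is trivial. Then $U^3=K\Lambda^2S^2$ in every round.

**Step 1. Bound the regret for the clipped rewards.** Let $a_{t,j}$ be the value of $a_j$ at the start of round $t$, and define
$$
\tilde X_{t,k}=X_{t,k}^{(1)}+\sum_{j=1}^h\operatorname{clip}_{a_{t,j}}(Y_{t,k,j}).
$$
The estimate $z_{t,k}$ is nonnegative. Given the past and $X_t$, its mean is $1+\sum_ja_{t,j}-\tilde X_{t,k}$. The conditional mean of $\sum_ip_{t,i}^{3/2}z_{t,i}^2$ is at most
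$$
\sqrt K\Big(\frac1{q_0}+\sum_{j:a_j>0}\frac{4a_j^2}{q_j}\Big)\le\sqrt K\Big(2+\frac{4U^2}{r_1^2}\Big).
$$
Multiplied by $\eta_t$, this is at most $4(r_1+U)/\Lambda$. Lemma A.3 gives
$$
\mathbb E\sum_t\big(\tilde X_{t,k}-\langle p_t,\tilde X_t\rangle\big)\le6(r_1+\bar U).
$$
Since $\sum_jc_jq_j=U/\Lambda$, the learning pulls add at most $\bar U$ in Lemma A.1.

**Step 2. Bound the clipping error and the audit cost.** Replacing $\tilde X_t$ by $X_t^{(M)}$ changes the regret of round $t$ by at most
$$
2\zeta_h+\sum_{j=1}^h\sum_i\big(|Y_{t,i,j}|-a_{t,j}\big)_+.
$$
In informed mode the double sum is zero. In blind mode, given the past and $X_t$, the expected increase of $a_j$ in round $t$ equals
$$
\frac1{8\rho v_j}\sum_i\big(|Y_{t,i,j}|-a_{t,j}\big)_+.
$$
The total increase is at most $2\zeta_{j-1}$. The expected total clipping error at level $j$ is therefore at most $16\rho\zeta_{j-1}v_j$.

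An audit at level $j$ adds at most $1+c_j\le2c_j$ in Lemma A.1. In expectation, all audits together add at most
$$
\sum_{j=1}^h\frac{2c_jK\Lambda}{8\rho v_j}=\sum_{j=1}^h\frac{v_j^2}{4\rho\Lambda}\le\frac{v_h^2}{\rho\Lambda}.
$$
This proves (10).

**Step 3. Complete the informed case.** Let $B'>0$ satisfy $B'\ge Kc_h$. For $j\le h$, the numbers $\varphi_j(B')=\sqrt{Kc_j/B'}$ at least double with $j$. Hence
$$
\sum_{j=1}^h\zeta_{j-1}\varphi_j(B')=\sum_i\delta_i\sum_{j=1}^{\min\{i,h\}}\varphi_j(B')\le2\tilde D(B').
$$
Using $x^{1/3}y^{2/3}\le x+y$,
$$
\bar U\le B'+\Lambda\bar S\sqrt{K/B'}\le B'+4\Lambda\tilde D(B').\tag{11}
$$
In informed mode take $B'=B$. For $i>h$ we have $\varphi_i(B)=1$, so $\zeta_h\le\tilde D(B)$. Then (10) gives $R_\pi(\zeta)\lesssim H(\zeta)$.

**Step 4. Complete the blind case.** Choose $B$ with $B+\Lambda D(B)\le H(\zeta)$, for the analysis only. Suppose that $h\ge1$, and let $m$ be the fidelity of level $h$. Since $r_m\le v_h<\Lambda/\rho$, the definition of $\rho=P_{\rm curve}$ forces $r_m\le\rho\sqrt{\Lambda r_1}$. Also $v_h\le4^{1/3}r_m$. Therefore
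$$
Kc_h=\frac{v_h^3}{\Lambda^2}\le\frac{v_h^2}{\rho\Lambda}\le3\rho r_1,\tag{12}
$$
and this is trivially true if $h=0$. Apply (11) with $B'=\max\{B,Kc_h\}$. Since $\tilde D$ is nonincreasing, we get $\bar U\lesssim\rho H(\zeta)$.

For the remaining terms, put $\bar v_i=\min\{v_i,\Lambda\}$. Geometric growth gives $\sum_{j\le\min\{i,h\}}v_j\le3\bar v_i$. For $i>h$, the choice of $h$ gives $\Lambda\le\rho\bar v_i$. Finally, $\bar v_i\le B+\Lambda\varphi_i(B)$, again by $x^{1/3}y^{2/3}\le x+y$. Thus
$$
\rho\sum_{j=1}^h\zeta_{j-1}v_j+\Lambda\zeta_h\le4\rho\sum_i\delta_i\bar v_i\le4\rho\big(B+\Lambda\tilde D(B)\big)\le8\rho H(\zeta).
$$
Together with (10) and (12), this gives $R_\pi(\zeta)\lesssim P_{\rm curve}H(\zeta)$.

**Step 5. Match the lower bounds.** Step 3 and Theorem 4.1 give $R^*\asymp H$. Step 4 then gives $P^*\lesssim P_{\rm curve}$.

Conversely, suppose that $R_\pi\le\rho'R^*$ on all profiles. Then $\rho'\ge1$. Since $H(\mathbf 0)=r_1$ and $H(\mathbf 1_{<m})\le3r_m$, inequality (3) gives
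$$
\rho'r_m\gtrsim\min\Big\{\Lambda,\frac{r_m^3}{\Lambda\rho'r_1}\Big\}\qquad(m\ge2).
$$
Hence $\rho'\gtrsim\min\{\Lambda/r_m,\ r_m/\sqrt{\Lambda r_1}\}$. For $m=1$ this minimum is at most $1$. So $P^*\gtrsim P_{\rm curve}$. ∎
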